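# A short proof of the implicit multifunction theorem in complete metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngai, Tron and Théra characterized the metric regularity of implicit multifunctions by descent conditions along sequences. Their theorem concerns set-valued mappings from a complete metric space into a metric space which have closed graphs and, at the reference point, are lower semicontinuous in a parameter. We give a short self-contained proof, with the same hypotheses and the same modulus. It uses one unconstrained proximal iteration, which produces a solution, localizes it and bounds the distance to it at once. No variational principle or error bound theorem is invoked.

**Mathematics Subject Classification:** 49J52, 49J53, 90C30.

**Key words:** Implicit multifunction, Metric regularity, Error bound, Proximal iteration.

## 1 Introduction

Throughout, $X$ and $Y$ are metric spaces, $d$ stands for either metric, and $P$ is a topological space. We write $B(x,r)$ for an open ball and $d(x,C)$ for the distance to a set, with $d(x,\emptyset)=+\infty$. Lower limits include the base point:
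$$\liminf_{u\to x}h(u):=\sup_{r>0}\ \inf_{u\in B(x,r)}h(u)\le h(x).$$

Given $F:X\times P\rightrightarrows Y$ and $\bar y\in Y$, the generalized equation $\bar y\in F(x,p)$ defines the *implicit multifunction*
$$S(p):=\{x\in X:\ \bar y\in F(x,p)\}.$$
Its metric regularity near a solution $(\bar x,\bar p)$ is expressed by the estimate
$$d(x,S(p))\le\tau\, d(\bar y,F(x,p)).$$
The study of such estimates through slopes and error bounds was developed by Ioffe [8] and by Azé & Corvellec [2]; see [5] for a more recent account of the parametric case.

The main theorem of Ngai, Tron & Théra ([13], Theorem 5) characterizes this estimate when $X$ is complete, $F(\cdot,p)$ has a closed graph for $p$ near $\bar p$, and $F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$. Since the residual $d(\bar y,F(\cdot,p))$ need not be lower semicontinuous, they transfer the problem to its lower semicontinuous envelope and apply a parametric error bound theorem. The proof of that theorem finds a first solution by Ekeland's principle [7], treats large and small residuals separately, and appeals to a distance estimate from [11]. A similar scheme appears in [12].

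The shortest earlier route we know replaces the error bound theorem by Ioffe's Basic Lemma [8], in the form given by Cuong & Kruger ([4], Proposition 3.1). This still requires Ekeland's principle, the transfer to the envelope, and a preliminary estimate at $\bar x$ to reach the points where the residual is not small.

Our aim is to remove these three steps. We repeatedly choose an approximate minimizer, over the whole space, of a multiple of the residual plus the distance to the previous point. The resulting sequence is exactly of the kind to which the descent condition of [13] applies. Its limit satisfies an inequality containing a free point $u$. Taking $u=\bar x$ localizes the limit, and letting $u\to x$ gives the regularity estimate.

The ingredients have precedents. The iteration is the proximal point method with summable errors (Rockafellar [14]), with the distance in place of its square. Proximal methods with such costs of moving, and their relation to Ekeland's principle, are studied by Attouch & Soubeyran [1]. Other iterative substitutes for that principle are given in [9], [10]. The closest result to our lemma is Cibulka's approximate Ekeland principle ([3], Theorem 2.5). It needs no semicontinuity, yields an inequality like (2) below, and is used there to avoid envelopes in regularity criteria. Its proof follows the classical pattern of minimizing over nested descent sets. Dropping those constraints reduces the argument to a telescoping sum and gives the inequality (3) with its free point.

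Section 2 contains the lemma. In Section 3 we prove the theorem and deduce criteria for slopes and for parametric inequality systems.

## 2 A proximal iteration in complete metric spaces

No semicontinuity is assumed in the next lemma, and $h(x)=+\infty$ is allowed.

**Lemma 1** *Let $X$ be a complete metric space and let $h:X\to[0,+\infty]$ be finite at some point. For every $x\in X$ and $\varepsilon>0$, there is a sequence $\{x_n\}_{n\ge1}$ converging to a point $z$ such that*
$$h(x_n)\to\ell:=\liminf_{u\to z}h(u)<+\infty \tag{1}$$
*and, for all $u\in X$ and $n\ge 1$,*
$$h(x_n)\le h(u)+d(x_n,u)+2^{-n}\varepsilon, \tag{2}$$
$$\ell+d(x,z)\le h(u)+d(x,u)+\varepsilon. \tag{3}$$

*Proof.* Put $x_0:=x$. For $n\ge1$, the function $h+d(x_{n-1},\cdot)$ has a finite infimum, so we can choose $x_n$, with $h(x_n)<+\infty$, such that
$$h(x_n)+d(x_{n-1},x_n)\le h(u)+d(x_{n-1},u)+2^{-n}\varepsilon\quad\text{for all }u\in X. \tag{4}$$
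The triangle inequality gives (2).

Set $t_n:=h(x_n)+2^{-n}\varepsilon\ge0$ for $n\ge 1$. At step $n+1$ and with $u=x_n$, inequality (4) reads
$$d(x_n,x_{n+1})\le t_n-t_{n+1}.$$
Hence $t_n$ decreases to a limit $t\ge0$, and $\{x_n\}$ is a Cauchy sequence whose limit $z$ satisfies $d(x_1,z)\le t_1-t$.

Since $x_n\to z$ and $h(x_n)\to t$, we have $\ell\le t$. Letting $n\to\infty$ in (2) gives $t\le h(u)+d(z,u)$ for all $u$, so $t\le\ell$. This proves (1). Finally, (4) with $n=1$ yields
$$\ell+d(x,z)\le t_1+d(x,x_1)\le h(u)+d(x,u)+\varepsilon. \qquad\square$$

## 3 Metric regularity of implicit multifunctions

We denote the residual and its lower limit by
$$f_p(x):=d(\bar y,F(x,p)),\qquad \varphi_p(x):=\liminf_{u\to x}f_p(u).$$
The following statement is Theorem 5 of [13], where $S(p)$ and $\varphi_p(x)$ are written $S(\bar y,p)$ and $\varphi_p(x,\bar y)$.

**Theorem 2** *Consider a complete metric space $X$, a metric space $Y$, a topological space $P$, a mapping $F:X\times P\rightrightarrows Y$ and a point $(\bar x,\bar y,\bar p)\in X\times Y\times P$ such that*

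*(a) $\bar y\in F(\bar x,\bar p)$;*

*(b) $F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$;*

*(c) $F(\cdot,p)$ has a closed graph for all $p$ near $\bar p$.*

*For each $\tau\in(0,+\infty)$, the four properties below are equivalent.*

*(i) On some neighborhood $V\times W$ of $(\bar x,\bar p)$, one has $V\cap S(p)\neq\emptyset$ and $d(x,S(p))\le\tau f_p(x)$.*

*(ii) On some neighborhood $V\times W$ of $(\bar x,\bar p)$, one has $V\cap S(p)\neq\emptyset$ and $d(x,S(p))\le\tau\varphi_p(x)$.*

*(iii) Some neighborhood $V\times W$ of $(\bar x,\bar p)$ has the following property. Whenever $(x,p)\in V\times W$, $x\notin S(p)$, $\varepsilon>0$, and $x_n\to x$ with $\limsup_n f_p(x_n)\le f_p(x)$, there is a sequence $\{u_n\}$ in $X$ satisfying*
$$\lim_{n\to\infty}d(u_n,x)>0\quad\text{and}\quad\limsup_{n\to\infty}\frac{f_p(x_n)-f_p(u_n)}{d(x_n,u_n)}>\frac1{\tau+\varepsilon}. \tag{5}$$

*(iv) Some neighborhood $V\times W$ of $(\bar x,\bar p)$ and some $\gamma\in(0,+\infty)$ have the following property. Whenever $(x,p)\in V\times W$, $x\notin S(p)$, $\varphi_p(x)<\gamma$, $\varepsilon>0$, and $x_n\to x$ with $f_p(x_n)\to\varphi_p(x)$, there is a sequence $\{u_n\}$ in $X$ satisfying (5).*

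*Proof.* Both $(ii)\Rightarrow(i)$ and $(iii)\Rightarrow(iv)$ follow from $\varphi_p\le f_p$.

$(i)\Rightarrow(iii)$. Take $V\times W$ from (i) and shrink $W$ so that, by (c), the nonempty set $S(p)$ is closed for every $p\in W$. Let $p\in W$, $x\in(\operatorname{int}V)\setminus S(p)$, $\varepsilon>0$ and $x_n\to x$. As $0<d(x,S(p))<+\infty$, some $u\in S(p)$ satisfies
$$0<\tau d(x,u)<(\tau+\varepsilon)d(x,S(p)).$$
Since $f_p(u)=0$ and $x_n\in V$ for large $n$,
$$\limsup_{n\to\infty}\frac{f_p(x_n)-f_p(u)}{d(x_n,u)}\ge\lim_{n\to\infty}\frac{d(x_n,S(p))}{\tau d(x_n,u)}=\frac{d(x,S(p))}{\tau d(x,u)}>\frac1{\tau+\varepsilon}.$$
So the constant sequence $u_n:=u$ satisfies (5).

$(iv)\Rightarrow(ii)$. Take $V,W,\gamma$ from (iv), and choose $r>0$ with $B(\bar x,3r)\subseteq V$ and $2r\le\tau\gamma$. By (a) and (b), $F(\bar x,p)$ meets $B(\bar y,r/\tau)$ for all $p$ in a neighborhood $W'\subseteq W$ of $\bar p$. That is, $\tau f_p(\bar x)<r$ on $W'$.

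Fix $(x,p)\in B(\bar x,r)\times W'$, and let $\varepsilon>0$ be so small that $(\tau+\varepsilon)f_p(\bar x)+\varepsilon<r$. Lemma 1, applied to $h:=(\tau+\varepsilon)f_p$, gives $x_n\to z$ with $f_p(x_n)\to\varphi_p(z)$ and
$$(\tau+\varepsilon)\varphi_p(z)+d(x,z)\le(\tau+\varepsilon)f_p(u)+d(x,u)+\varepsilon\quad\text{for all }u\in X. \tag{6}$$
For $u=\bar x$ the right-hand side is less than $2r$. Hence $z\in V$ and $\varphi_p(z)<\gamma$.

If $\{u_n\}$ is any sequence with $\lim_n d(u_n,z)>0$, then $d(x_n,u_n)$ is eventually bounded away from zero, and (2) gives
$$\frac{f_p(x_n)-f_p(u_n)}{d(x_n,u_n)}\le\frac1{\tau+\varepsilon}\left(1+\frac{2^{-n}\varepsilon}{d(x_n,u_n)}\right)\longrightarrow\frac1{\tau+\varepsilon}.$$
Thus no sequence satisfies (5) at the point $z$, and (iv) forces $z\in S(p)$.

The left-hand side of (6) is therefore at least $d(x,S(p))$. Letting $\varepsilon\downarrow0$, we obtain
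$$d(x,S(p))\le\tau f_p(u)+d(x,u)\quad\text{for all }u\in X. \tag{7}$$
The lower limit as $u\to x$ gives $d(x,S(p))\le\tau\varphi_p(x)$. In particular $d(\bar x,S(p))\le\tau f_p(\bar x)<r$, so $S(p)$ meets $B(\bar x,r)$. Hence (ii) holds on $B(\bar x,r)\times W'$. $\square$

**Remark 3** Assumption (c) was used only for $(i)\Rightarrow(iii)$, and only through the closedness of $S(p)$. The implications $(iv)\Rightarrow(ii)\Rightarrow(i)$ hold without it.

Since $f_p$ vanishes on $S(p)$, inequality (7) amounts to
$$d(x,S(p))=\inf_{u\in X}\{\tau f_p(u)+d(x,u)\}\quad\text{on }B(\bar x,r)\times W'.$$
The right-hand side is the Pasch–Hausdorff envelope of $\tau f_p$ (see [15], Chapter 9). By (a) and (b) it is small near $(\bar x,\bar p)$, even where $f_p(x)=+\infty$. This is why the proof needs no distinction between large and small residuals.

### 3.1 Slope conditions and parametric inequality systems

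Write $[t]_+:=\max(t,0)$. The strong slope [6] of a function $h$ at a point $x$ where it is finite is
$$|\nabla h|(x):=\limsup_{w\to x,\ w\ne x}\frac{[h(x)-h(w)]_+}{d(x,w)},$$
with the value $0$ at isolated points. The next criterion is Theorem 7 of [13], on which the coderivative and tangential conditions of that paper rest.

**Corollary 4** *Under the hypotheses of Theorem 2, let $m,\gamma>0$, and suppose that $|\nabla\varphi_p|(x)\ge m$ for all $(x,p)$ near $(\bar x,\bar p)$ with $0<\varphi_p(x)<\gamma$. Then (i)–(iv) hold with $\tau=1/m$.*

*Proof.* We verify (iv). Let $(x,p)$ be near $(\bar x,\bar p)$ with $x\notin S(p)$ and $\varphi_p(x)<\gamma$, and let $\varepsilon>0$. The point $(x,\bar y)$ lies outside the closed graph of $F(\cdot,p)$, so $\varphi_p(x)>0$. The slope condition then provides $w\neq x$ with
$$\varphi_p(x)-\varphi_p(w)>\frac{d(x,w)}{\tau+\varepsilon}.$$
By the definition of $\varphi_p(w)$, some $u\ne x$ close to $w$ satisfies $\varphi_p(x)-f_p(u)>d(x,u)/(\tau+\varepsilon)$. Thus $u_n:=u$ satisfies (5) whenever $x_n\to x$ and $f_p(x_n)\to\varphi_p(x)$. $\square$

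In [13], the implicit multifunction theorem is derived from a criterion for parametric error bounds (Theorem 2 there, $(ii)\Rightarrow(i)$). That order can now be reversed.

**Corollary 5** *Let $X$ be complete, let $\tau,\gamma>0$, and let $V\times W$ be a neighborhood of $(\bar x,\bar p)$. Let $g:X\times P\to\mathbb R\cup\{+\infty\}$ be such that $g(\bar x,\bar p)\le0$, $g(\bar x,\cdot)$ is upper semicontinuous at $\bar p$, and $g(\cdot,p)$ is lower semicontinuous at every point of $V$ for every $p\in W$. Suppose that, for each $(x,p)\in V\times W$ with $0<g(x,p)<\gamma$ and each $\varepsilon>0$, some $u\in X$ satisfies*
$$0<d(x,u)<(\tau+\varepsilon)\big(g(x,p)-[g(u,p)]_+\big). \tag{8}$$
*Then, for all $(x,p)$ near $(\bar x,\bar p)$, the set $S(p):=\{u\in X: g(u,p)\le0\}$ is nonempty and $d(x,S(p))\le\tau[g(x,p)]_+$.*

*Proof.* Take $Y=\mathbb R$, $\bar y=0$ and $F(x,p):=\{t\in\mathbb R: t\ge g(x,p)\}$. Then (a) and (b) hold, $f_p=[g(\cdot,p)]_+$, and $\varphi_p=f_p$ on $V$ for $p\in W$. By (8), property (iv) holds with constant sequences $u_n:=u$. Property (i) follows by Remark 3. $\square$
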